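# Learning the Distribution of Couplings in Markov Random Fields: Exact Sample Complexity in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian Markov fields observed through too few samples for their edges to be located, and ask when the empirical distribution of the couplings can still be learned. The graph is unknown and has degree at most $d$. Each vertex chooses its neighbors among at most $m$ known candidates, and the precision matrix is otherwise arbitrary subject to a bounded spectrum. For bounded $m$, we show that the sample complexity is exactly $d+1$. With $d$ samples, even the average coupling of a known graph cannot be estimated. With $d+1$ samples, every local statistic of the weighted graph can be estimated consistently. For growing $m$, $d\ge2$ and $n\ge d+2$ samples, the distribution of the couplings over $k$ vertices is learnable if and only if $(n+\log k)/\log m\to\infty$. Thus a bounded number of samples suffices precisely when $m=k^{o(1)}$. As an application, we exactly recover regions of arbitrary shape that differ only in the distribution of their parameters.

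**Index Terms.** Gaussian graphical models, region detection, sample complexity, identifiability of mixtures, Cayley identity.

## I. Introduction

### A. Learning Markov Random Fields

A Gaussian Markov field on $p$ vertices is a centered normal vector whose precision matrix is supported on a sparse graph. The nonzero off-diagonal entries of this matrix are the *couplings*. Most of the literature aims to recover the graph, which takes a number of samples proportional to $\log p$ when the edge strengths are bounded below [3]–[5]. Even if the graph is given, consistent estimation of the individual couplings needs a growing number of samples. Many large systems, however, are observed only a few times.

### B. Distribution of Couplings and Region Detection

Soloveychik and Tarokh [1] proposed a different goal for this regime: learn how the couplings are distributed over the network, and give up on locating the edges. They considered $d$-regular graphs embedded in the plane, with unit conditional variances and one coupling value per region. They argued that a bounded number of samples can reveal the regions.

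In that model a region is described by a single number. The question behind it is more general. Suppose that every edge has its own coupling, every vertex has its own variance, and the graph is irregular and unknown. Can the distribution of these parameters be learned from boundedly many samples? If so, how many are needed, and how local must the edges be?

### C. Our Contribution

Let $n$ be the number of samples, $d$ the maximal degree, $m$ the number of candidate neighbors of a vertex, and $k$ the size of the set of vertices under study. Our contribution has four parts.

1. **$d$ samples never suffice.** There are two ensembles on the same graph that have different average couplings and identical data distributions (Theorem 1).
2. **$d+1$ samples suffice for bounded $m$.** They determine all local statistics of the weighted graph, including the coupling distribution, the spectral distribution and the entropy per vertex (Theorem 3). The reason is that continuous mixtures of degree-$d$ Gaussian models are identifiable from groups of $d+1$ samples.
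3. **The required locality is determined exactly.** For $d\ge2$ and $n\ge d+2$, the coupling distribution is learnable if and only if $(n+\log k)/\log m\to\infty$ (Theorems 2 and 4).
4. **Region detection needs no parametric model.** Regions of any number and shape are recovered exactly from $d+2$ samples, at a resolution of $m^{O(1)}\log p$ vertices (Theorem 5).

We assume neither stationarity nor a lower bound on the couplings.

### D. Single-Sample Estimation and Mixture Models

Our problem resembles several others. Ising models can be estimated from one sample when the interaction matrix is known up to a scalar [6], or lies in a family of small metric entropy [7]. Our family has a number of free parameters proportional to $p$, and the matrix itself cannot be estimated.

Nonparametric mixtures of $M$ components are identifiable from groups of $2M-1$ samples [8]. Here the number of components is unrestricted, and the group size is set by the degree. The degree also bounds the number of samples needed for the maximum likelihood estimator to exist on a *known* graph [9]. That condition does not concern consistency.

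The distribution of a population of parameters is often easier to learn than the parameters. This is known for binomial probabilities [10], regression coefficients [11] and covariance eigenvalues [12]. In these works, consistency requires the number of observations to grow. To our knowledge, no finite threshold was known for our problem.

Sections II and III set up the problem. Section IV states the lower bounds, Section V constructs the estimators, and Section VI applies them to region detection. Section VII lists what remains open. Proofs are in Appendices A–E.

## II. Setup and Notation

### A. Gaussian Markov Fields

Let $V$ be a set of $p$ vertices, $J$ a positive definite $V\times V$ matrix, and $\Sigma=J^{-1}$. The graph of $J$ joins $i\ne j$ when $J_{ij}\ne0$. We observe $X\in\mathbb R^{n\times V}$, whose rows are i.i.d. $\mathcal N(0,\Sigma)$.

For $U\subseteq V$, we write $X_U$ for the corresponding columns and $\Sigma_U$ for the principal submatrix. Vectors on $U$ are extended by zeros, and $e_i$ is a coordinate vector. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a polynomial $h$, we write $|h|_1$ for the sum of the absolute values of its coefficients.

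The numbers $d\ge1$ and $\kappa>1$ are fixed and known. Positive constants $c,C$ depend only on them and may change from line to line.

### B. Coupling Profiles

Let $w\in\mathbb R^V$ have at most $d$ nonzero entries outside coordinate $i$. Pad these entries with zeros to length $d$ and sort them as $\theta_1\le\dots\le\theta_d$. Put
$$\tau_i(w)=(w_i;\theta_1,\dots,\theta_d).$$
Sorting gives an optimal $\ell_1$ matching, so for two such vectors
$$\|\tau_i(w)-\tau_i(w')\|_1\le\|w-w'\|_1\le\sqrt{2d+1}\,\|w-w'\|.\tag{1}$$

The *type* of vertex $i$ is $\tau_i(Je_i)$. The *profile* of a set $S\subseteq V$ of $k$ vertices is
$$\pi_S=\frac1k\sum_{i\in S}\delta_{\tau_i(Je_i)}.$$
It records the conditional variances, the couplings, and the way they occur together at a vertex. A simple feature of the profile is the mean coupling strength
$$\Theta_S=\frac1k\sum_{i\in S}\sum_{j\ne i}|J_{ij}|.$$

## III. Structural Assumptions

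### A. State-of-the-Art

Earlier results with bounded $n$ and an unknown graph rely on repeated parameters. In [1], the coupling is constant on each region. In [2], similar arrangements of vertices are assumed to have similar distributions.

The estimator of [1] is a function of the average empirical variance in a cell. This variance depends on the graph as well as on the coupling. For example, take $d=2$ and a unit diagonal. Disjoint triangles with coupling $1/4$ and disjoint four-cycles with coupling $22^{-1/2}$ both have all variances equal to $10/9$. Other statistics are therefore needed.

### B. Model Class

Let $\mathcal M$ be the class of symmetric matrices $J$ with the following properties.

**[A1] Locality.** A known graph $H$ on $V$ contains the graph of $J$. The closed neighborhood $B_i$ of every vertex in $H$ has at most $m$ elements, where $m\ge2$.

**[A2] Sparsity.** The graph of $J$ has maximal degree at most $d$.

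**[A3] Bounded spectrum.** $\kappa^{-1}I\preceq J\preceq\kappa I$.

If $V\subset\mathbb Z^2$ and edges have sup-norm length at most $L$, then $m=(2L+1)^2$. With no spatial information, $m=p$.

Every $\Sigma_U$ has spectrum in $[\kappa^{-1},\kappa]$. Moreover, since $Je_i$ is supported on $B_i$,
$$\Sigma_U^{-1}e_i=Je_i\qquad\text{whenever }B_i\subseteq U.\tag{2}$$

### C. Problem Formulation and Performance Measure

Types lie in $\mathcal T=[-\kappa,\kappa]^{d+1}$, which we equip with the $\ell_1$ metric. For probability measures on $\mathcal T$, the Wasserstein distance is
$$W(\pi,\pi')=\sup_F\int F\,d(\pi-\pi'),$$
where $F$ ranges over 1-Lipschitz functions with $F(0)=0$. We study the minimax risk
$$\mathcal R=\inf_{\hat\pi}\sup_{J\in\mathcal M}\mathbb E_J\,W(\hat\pi,\pi_S).$$
Its behavior is governed by
$$\Lambda=2+\frac{n+\log k}{\log m}.$$

The upper bounds hold for every $H$ and $S$. For the lower bounds, $H$ must actually offer about $m$ candidates per vertex. We call $S$ *tiled* if it is a disjoint union of cliques of $H$ with a common size $b\ge\max(d+1,m/4)$. In the planar example with $(L+1)^2>d$, every square whose side is a multiple of $L+1$ is tiled.

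## IV. Lower Sample Complexity Bounds

### A. The Main Results

There are two separate obstructions. The first persists however large the network is, even if its graph is known.

**Theorem 1** (Necessary Number of Samples). *Let $S$ be tiled and $n\le d$. There are two priors on $\mathcal M$, supported on matrices with one common graph and positive couplings, under which $X$ has the same law while the expectations of $\Theta_S$ differ by at least $c$. In particular, $\mathcal R\ge c/2$.*

*Proof.* See Appendix A.

The second obstruction comes from not knowing the graph.

**Theorem 2** (Necessary Locality). *Let $S$ be tiled. Then*
$$\mathcal R\ge\frac{c}{n+\log k}.$$
*If $d\ge2$, then also*
$$\mathcal R\ge\Lambda^{-C\Lambda}.$$

*Proof.* See Appendix B.

The first bound shows that logarithmic rates are unavoidable for bounded $n$. By the second, if $m\ge k^\alpha$ for a fixed $\alpha>0$, then even $O(\log k)$ samples do not give consistency.

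### B. Related Works

The lower bounds of [1], [2], [4] use Fano's inequality for exact recovery. Our target can be easy even when recovery is hard, so we compare two mixtures instead.

Theorem 1 uses the symmetric Cayley identity of Gårding; see [13]. The first bound of Theorem 2 is an application of moment matching as in [14], [15]. The second hides short Markov chains by a random permutation. This is related to broken-sample problems [16], [17], and the proof uses Hoeffding's orthogonality for degenerate $U$-statistics [18].

## V. Parameter Estimation

Our estimators are averages of local polynomials in the data. The following lemma reduces the problem to finding polynomials with the right expectations.

**Lemma 1** (Concentration). *Let $K\ge1/\varepsilon\ge2$. For $i\in S$, let $h_i$ be a real polynomial in $X$ with degree at most $K$ and $|h_i|_1\le m^K$. Suppose that each column of $X$ appears in at most $m^K$ of these polynomials. Let $\tilde X$ be obtained by clipping the entries of $X$ at $\pm m^{CK^2}$. Then, for every $J\in\mathcal M$,*
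$$\mathbb P\Big[\Big|\frac1k\sum_{i\in S}\big(h_i(\tilde X)-\mathbb Eh_i(X)\big)\Big|>2\varepsilon\Big]\le2\exp\big(-k\,m^{-CK^3}\big).$$

*Proof.* See Appendix E.

### A. Bounded Range

Let $I\subseteq U$ be finite sets. Let $\Omega(I,U)$ be the compact set of symmetric $U\times U$ matrices with spectrum in $[\kappa^{-1},\kappa]$ whose columns indexed by $I$ have at most $d$ nonzero off-diagonal entries. Write $f_P$ for the joint density of $n$ samples with precision matrix $P$.

**Lemma 2** (Identifiability). *Let $n\ge d+1$, and let $\nu$ be a finite signed measure on $\Omega(I,U)$ with $\int f_P\,d\nu(P)\equiv0$. Then the image of $\nu$ under $P\mapsto(Pe_i)_{i\in I}$ is zero.*

*Proof.* See Appendix C.

For $I=U$, this says that every mixture of such Gaussian models, over all graphs of degree at most $d$, is identifiable from groups of $d+1$ samples.

The idea is as follows. Given the other columns, column $i$ is a $d$-sparse combination of them plus noise of unknown variance. General Gaussian location-scale mixtures are not identifiable. For $n>d$, however, the locations lie on finitely many hyperplanes, and we show that this allows the noise to be removed. It then remains to use the known fact that $d+1$ generic noiseless measurements determine a fixed $d$-sparse vector [19].

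Let $B_R(i)$ be the ball of radius $R$ around $i$ in $H$.

**Theorem 3** (Sufficiency of $d+1$ Samples). *Let $n\ge d+1$, $R\ge1$ and $\varepsilon>0$. There is $K=K(d,\kappa,m,R,\varepsilon)$ with the following property. For each $i\in S$, let $F_i$ be a 1-Lipschitz function on $B_R(i)\times B_R(i)$ matrices with $|F_i|\le1$. Then there is an estimator $\hat F$ such that*
$$\sup_{J\in\mathcal M}\mathbb P_J\Big[\Big|\hat F-\frac1k\sum_{i\in S}F_i\big(J_{B_R(i)}\big)\Big|>\varepsilon\Big]\le2e^{-k/K}.$$
*There is also an estimator $\hat\pi$ with $\sup_J\mathbb P_J[W(\hat\pi,\pi_S)>\varepsilon]\le2e^{-k/K}$.*

*Proof.* See Appendix E.

The theorem covers $p^{-1}\operatorname{Tr}J^r$ for every $r$. By polynomial approximation, it therefore covers the spectral distribution of $J$ and the entropy per vertex. If the nonzero couplings are bounded away from zero, it also covers the degree distribution and the density of every fixed connected subgraph of the unknown graph.

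### B. Growing Range

Lemma 2 gives no control of the dependence on $m$. With one more sample, an explicit construction makes this dependence polynomial.

**Lemma 3** (Nearly Unbiased Local Estimators). *Let $n\ge d+2$, $0<\varepsilon\le1/2$ and $K=\varepsilon^{-C}$. Let $F$ be 1-Lipschitz on $\mathcal T$ with $F(0)=0$. For every $i$ there is a real polynomial $h_i$ in $X_{B_i}$, with degree at most $K$ and $|h_i|_1\le m^K$, such that*
$$\big|\mathbb E_Jh_i-F(\tau_i(Je_i))\big|\le\varepsilon\qquad\text{for all }J\in\mathcal M.$$
*If the diagonal of $J$ is known, $n\ge d+1$ suffices.*

*Proof.* See Appendix D.

The construction sums over all possible neighborhoods of $i$. Each is tested against one random linear combination of the candidates. A test thus involves only $d+2$ Gaussian variables, and every polynomial in their covariance matrix has an unbiased estimator from $d+2$ samples.

**Theorem 4** (Sufficient Locality). *Let $n\ge d+2$, $0<\varepsilon\le1/2$ and $K=\varepsilon^{-C}$. There is an estimator $\hat\pi$ with*
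$$\sup_{J\in\mathcal M}\mathbb P_J\big[W(\hat\pi,\pi_S)>\varepsilon\big]\le2\exp(-k/m^K).$$
*Moreover, $\mathcal R\le C\Lambda^{-c}$. If the diagonal of $J$ is known, both statements hold for $n\ge d+1$.*

*Proof.* See Appendix E.

Theorems 1–4 together give the following characterization.

**Corollary 1.** *Consider a sequence of problems with tiled sets $S$.*

1. *If $m$ and $n$ are fixed and $k\to\infty$, then $\mathcal R\to0$ if and only if $n\ge d+1$.*
2. *If $d\ge2$ and $n\ge d+2$, then $\mathcal R\to0$ if and only if $(n+\log k)/\log m\to\infty$.*

## VI. Region Detection

As in [1], the regions are unions of known cells. We place no restriction on their number or shape.

**[A4] Separation.** The set $V$ is partitioned into known cells with at least $k$ vertices each. For a known $\delta\in(0,1]$, the profiles of two cells are within distance $\delta/4$ if the cells lie in the same region, and at least $\delta$ apart otherwise.

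The algorithm has two steps.

**Step 1.** Estimate the profile of every cell to accuracy $\delta/8$, using Theorem 3 or Theorem 4.

**Step 2.** Assign two cells to the same region if their estimates are within distance $\delta/2$.

**Theorem 5** (Structural Consistency). *Assume [A1]–[A4].*

1. *If $n\ge d+2$, all regions are recovered with probability at least $1-2p\exp(-k/m^K)$, where $K=(2/\delta)^C$.*
2. *If $n=d+1$, they are recovered with probability at least $1-2pe^{-k/K'}$, where $K'=K'(d,\kappa,m,\delta)$.*
3. *Conversely, let $V$ consist of two identical tiled cells with $k\to\infty$. Suppose that $n\le d$, or that $d\ge2$, $m\to\infty$ and $\Lambda$ stays bounded. Then, for some fixed $\delta>0$, every procedure has worst-case error probability at least $1/2-o(1)$.*

*Proof.* If Step 1 succeeds in every cell, the estimated distances are at most $\delta/2$ within a region and at least $3\delta/4$ between regions. A union bound proves the first two claims.

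For the third, use the priors $\pm$ of Appendix A in the first case, and those of Appendix B, part 2, in the second. Draw the first cell from the prior $+$. Draw the second independently from either $+$ or $-$. The two resulting laws of $X$ have total variation distance $o(1)$.

Each prior consists of isolated vertices and i.i.d. blocks of bounded size. Hence the profile of a cell is within $o(1)$ of its mean, in probability. The two mean profiles are at least $2\delta$ apart for some fixed $\delta$, because their values of $\Theta_S$ are. Thus, with probability $1-o(1)$, [A4] holds with one region under the first hypothesis and with two under the second. No test distinguishes these hypotheses with average error below $1/2-o(1)$. ∎

## VII. Conclusion

For edges of bounded range, the coupling distribution of a degree-$d$ Gaussian field can be learned from $d+1$ samples and no fewer. For $d\ge2$, a bounded number of samples remains sufficient exactly as long as the number of candidate neighbors is subpolynomial in the size of the region.

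Three points are not settled here. When $m\to\infty$ and the diagonal is unknown, we do not know whether $d+1$ can replace $d+2$ in Theorem 4. Theorem 1 uses unknown conditional variances, so the threshold may be smaller in subclasses such as that of [1]. Finally, our bounds decide when $\mathcal R\to0$ but do not give its exact rate, and the constants are too large for direct numerical use.

## Appendix A. Lower Bound for $d$ Samples

The strength $\Theta_S$ is the integral against $\pi_S$ of a 1-Lipschitz function with values in $[0,d\kappa]$. Integrate the same function against $\hat\pi$. For any two priors on $\mathcal M$, with data laws $\mathbb P_\pm$, the triangle inequality then gives
$$2\mathcal R\ge|\mathbb E_+\Theta_S-\mathbb E_-\Theta_S|-d\kappa\,\mathrm{TV}(\mathbb P_+,\mathbb P_-).\tag{3}$$
In all constructions below, unused vertices are isolated and have unit variance.

*Proof of Theorem 1.* On symmetric $(d+1)\times(d+1)$ matrices $M$, consider the operator
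$$\mathcal D=\det\Big(\frac{1+\delta_{uv}}2\frac{\partial}{\partial M_{uv}}\Big)_{u,v}.$$
For symmetric $A$ we have $\mathcal De^{\operatorname{Tr}(AM)}=\det(A)\,e^{\operatorname{Tr}(AM)}$. The symmetric Cayley identity [13, Theorem 2.2] states that
$$\mathcal D(\det M)^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac d2\big)(\det M)^{s-1}.$$
Differentiating at $s=0$ gives
$$\mathcal D\log\det M=\frac{d!}{2^d\det M}.$$

Let $f(M)=\sum_{u\ne v}(M^{-1})_{uv}$. This is the derivative of $\log\det M$ in the direction $\mathbf 1\mathbf 1^\top-I$. That derivative commutes with $\mathcal D$, so
$$\mathcal Df=-\frac{d!}{2^d}\,\frac{f}{\det M}.\tag{4}$$

Let $O$ be the nonempty open set of matrices with spectrum in $(\kappa^{-1},\kappa)$ whose inverses have positive off-diagonal entries. Choose a nonzero smooth function $\varphi\ge0$ with compact support in $O$, and put $d\nu=(\mathcal D\varphi)\,dM$.

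The characteristic function of $n$ samples from $\mathcal N(0,M)$ at $Z\in\mathbb R^{n\times(d+1)}$ is $\exp(-\operatorname{Tr}(Z^\top ZM)/2)$. Since $n\le d$, we have $\det(Z^\top Z)=0$. Integration by parts yields
$$\int e^{-\operatorname{Tr}(Z^\top ZM)/2}\,d\nu(M)=0\qquad\text{for all }Z.$$
In particular, $\nu$ has total mass zero. On the other hand, $f>0$ on $O$, so (4) gives $\int f\,d\nu\ne0$.

The normalized positive and negative parts of $\nu$ are therefore two priors with the same data law and different means of $f$. On $O$, the function $f$ is the total coupling strength. A tiled set contains at least $k/(2d+2)$ disjoint cliques of size $d+1$. Draw their covariance matrices independently from one of the two priors, and apply (3). ∎

## Appendix B. Lower Bound for Long Edges

This appendix proves Theorem 2.

**1) The logarithmic bound.** Let $a=\min(1/4,1-1/\kappa)$. By Bernstein's theorem, the error of the best uniform approximation of $|\theta|$ on $[-a,a]$ by polynomials of degree $D\ge1$ is at least $c/D$. By duality [14], [15], there are two probability measures on $[-a,a]$ that have the same first $D$ moments and whose means of $|\theta|$ differ by at least $c/D$.

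Choose at least $k/3$ disjoint pairs inside the tiles. Give each pair a unit diagonal and an independent coupling $\theta$ drawn from one of these measures. The density $f_\theta$ of the $n$ samples of a pair is analytic in $|\theta|<1$. On the circle $|\theta|=1/2$,
$$\|f_\theta\|_{L^1}=\Big(\frac{|1-\theta^2|}{1-(\operatorname{Re}\theta)^2}\Big)^{n/2}\le2^n.$$
By Cauchy's formula, its $j$-th Taylor coefficient has $L^1$ norm at most $2^{n+j}$. The terms with $j\le D$ cancel between the two mixtures. Hence
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le k\sum_{j>D}2^{n+j}4^{-j}=k\,2^{n-D}.$$
Taking $D=\lceil C(n+\log k)\rceil$ in (3) proves the first bound.

**2) Hidden chains.** Let $d\ge2$, and let $C_1$ be a large constant. If $m<\Lambda^{C_1}$, then $n+\log k\le C_1\Lambda\log\Lambda$, and part 1 already gives the claim. So assume $m\ge\Lambda^{C_1}$, and set
$$\ell=\lceil4\Lambda\rceil,\qquad\rho=\frac{1}{\sqrt\Lambda}\min\Big(\frac16,\frac{1-1/\kappa}3\Big).$$
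For large $C_1$,
$$8\ell\le m^{1/4},\qquad9n\rho^2\le\tfrac14\log m.\tag{5}$$

*Construction.* For $\sigma\in\{0,1\}^\ell$, let $M_\sigma$ have unit diagonal and off-diagonal entries $\sigma_u\sigma_v\rho^{|u-v|}$. Then $\|M_\sigma-I\|\le3\rho$, so [A3] holds. The sites with $\sigma_u=1$ form a Markov chain, and the other sites are isolated. The total strength of $M_\sigma^{-1}$ is
$$s(\sigma)=2\sum_{u<v}\frac{\rho^{v-u}}{1-\rho^{2(v-u)}}\,\sigma_u\sigma_v\prod_{u<j<v}(1-\sigma_j).$$

For $t\in[-1,1]$, draw $\sigma$ from
$$\alpha_t(\sigma)=\tfrac12\mathbf 1_{\{\sigma=0\}}+2^{-\ell-1}\big(1+t(-1)^{|\sigma|}\big).$$
In each tile, place $r=\lfloor b/(2\ell)\rfloor$ independent blocks with covariance $M_\sigma$. Then permute all sites of the tile uniformly at random. Different tiles are independent. The priors $\pm$ correspond to $t=\pm1$.

*Separation.* Only the term $(u,v)=(1,\ell)$ of $s(\sigma)$ depends on every bit. Therefore
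$$\sum_\sigma\big(\alpha_1(\sigma)-\alpha_{-1}(\sigma)\big)s(\sigma)=\frac{2^{1-\ell}\rho^{\ell-1}}{1-\rho^{2\ell-2}}.$$
There are at least $k/(4\ell)$ blocks, so
$$\mathbb E_+\Theta_S-\mathbb E_-\Theta_S\ge\frac{(\rho/2)^\ell}{4\ell}.\tag{6}$$

*Indistinguishability.* In this part, densities and integrals refer to the standard Gaussian measure. Let $f_\sigma$ be the density of $n$ samples with covariance $M_\sigma$. The density of a block is $\mu_t=\sum_\sigma\alpha_t(\sigma)f_\sigma\ge1/2$. Its derivative in $t$ is
$$\Delta=2^{-\ell-1}\sum_\sigma(-1)^{|\sigma|}f_\sigma.$$
A Gaussian integral and (5) give
$$\int f_\sigma^2=\det\big(I-(M_\sigma-I)^2\big)^{-n/2}\le e^{9n\ell\rho^2}\le m^{\ell/4}.$$
Hence $\int\Delta^2\le m^{\ell/4}/4$.

Integrating out site $u$ makes $f_\sigma$ independent of $\sigma_u$. Thus integrating $\Delta$ over any single site gives zero. Copies of $\Delta$ placed on different $\ell$-element sets of sites are consequently orthogonal.

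In one tile, take the first block together with all unused sites. These are $N\ge b/2\ge m/8$ sites. Let $\bar\mu_t$ and $\bar\Delta$ be the averages of $\mu_t$ and $\Delta$ over permutations of these sites. Then $\bar\mu_t\ge1/2$. By orthogonality and (5),
$$\int\bar\Delta^2\le\binom N\ell^{-1}\int\Delta^2\le\Big(\frac{8\ell}m\Big)^\ell\,\frac{m^{\ell/4}}4\le\frac{m^{-\ell/2}}4.$$

Let $\mathrm{Sym}$ denote averaging over all permutations of the tile. The density of the tile and its derivative are
$$p_t=\mathrm{Sym}\big(\bar\mu_t\otimes\mu_t^{\otimes(r-1)}\big),\qquad\dot p_t=r\,\mathrm{Sym}\big(\bar\Delta\otimes\mu_t^{\otimes(r-1)}\big).$$
By convexity of $(x,y)\mapsto x^2/y$, the Fisher information of the tile satisfies
$$\int\frac{\dot p_t^2}{p_t}\le r^2\int\frac{\bar\Delta^2}{\bar\mu_t}\le m^{2-\ell/2}.$$

Fisher information adds over tiles, and $km^2\le m^\Lambda$. The total information is therefore at most $m^{-\ell/4}$ for every $t$. By Cauchy–Schwarz and integration over $t$,
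$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le m^{-\ell/8}.$$
For large $C_1$, the quantity $d\kappa\,m^{-\ell/8}$ is at most half the right-hand side of (6). Now (3) gives $\mathcal R\ge(\rho/2)^\ell/(16\ell)\ge\Lambda^{-C\Lambda}$. ∎

## Appendix C. Identifiability from $d+1$ Samples

Let $\phi_s$ be the density of $\mathcal N(0,sI_n)$. We use the Paley–Wiener–Schwartz theorem [20, Theorem 7.3.1] in the following form. If $u\in L^1(\mathbb R^n)$ and $\hat u$ extends to an entire function bounded by a constant times $e^{R\|\operatorname{Im}\xi\|}$, then $u$ vanishes almost everywhere outside the ball of radius $R$.

**Lemma 4.** *Let $\mathcal Z\subset\mathbb R^n$ be a finite union of hyperplanes through the origin. Let $\sigma$ be a finite signed measure with compact support in $\mathcal Z\times(0,\infty)$. If $\int\phi_s(x-y)\,d\sigma(y,s)=0$ for all $x$, then $\sigma=0$.*

*Proof.* Suppose $\|y\|\le R$ on the support of $\sigma$. The Fourier transform and analytic continuation give
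$$\int e^{\mathrm i\xi\cdot y-s\,\xi\cdot\xi/2}\,d\sigma=0\qquad\text{for all }\xi\in\mathbb C^n,$$
where the dot product is bilinear. Fix $t\ge0$ and define the integrable function
$$u(x)=\int_{s>t}\phi_{s-t}(x-y)\,d\sigma(y,s).$$
Its Fourier transform is entire and has two representations:
$$\hat u(\xi)=\int_{s>t}e^{\mathrm i\xi\cdot y-(s-t)\xi\cdot\xi/2}\,d\sigma=-\int_{s\le t}e^{\mathrm i\xi\cdot y-(s-t)\xi\cdot\xi/2}\,d\sigma.$$
Use the first when $\operatorname{Re}(\xi\cdot\xi)\ge0$, and the second otherwise. In both cases $|\hat u(\xi)|\le\|\sigma\|e^{R\|\operatorname{Im}\xi\|}$. Hence $u$ vanishes almost everywhere outside the ball of radius $R$.

Next, $u$ is real analytic off $\mathcal Z$. Indeed, let $x_0$ be at distance $a>0$ from $\mathcal Z$. For $x$ in a small complex neighborhood of $x_0$ and $y\in\mathcal Z$, we have $\operatorname{Re}\,(x-y)\cdot(x-y)\ge a^2/2$. Thus $|\phi_r(x-y)|\le(2\pi r)^{-n/2}e^{-a^2/(4r)}$, which is bounded uniformly in $r>0$.

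Every component of $\mathbb R^n\setminus\mathcal Z$ is an open cone, so it extends beyond the ball. By analyticity, $u=0$ off $\mathcal Z$. Hence $\hat u=0$, which means that
$$\int_{s>t}e^{\mathrm i\xi\cdot y}e^{-s\|\xi\|^2/2}\,d\sigma=0\qquad\text{for all }t\ge0,\ \xi\in\mathbb R^n.$$
For each $\xi$, the $s$-marginal of $e^{\mathrm i\xi\cdot y}e^{-s\|\xi\|^2/2}\sigma$ is therefore zero. So is the $s$-marginal of $e^{\mathrm i\xi\cdot y}\sigma$. It follows that the Fourier transform of $\sigma$ vanishes. ∎

*Proof of Lemma 2.* Call $\nu$ *null* if $\int f_P\,d\nu\equiv0$. We claim that if $\nu$ is null, $i\in I$ and $F$ is a bounded Borel function, then $F(Pe_i)\,\nu$ is null.

Split the data into column $i$, denoted by $x$, and the remaining columns $Y$. Put $s=1/P_{ii}$ and $\beta_u=-P_{ui}/P_{ii}$ for $u\ne i$. Then
$$f_P(x,Y)=\phi_s(x-Y\beta)\,g_P(Y),$$
where $g_P$ is the marginal density of $Y$.

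Fix $Y$, and let $\sigma_Y$ be the image of $g_P(Y)\,\nu$ under $P\mapsto(Y\beta,s)$. The vector $Y\beta$ lies in the span of at most $d<n$ columns of $Y$. Since $\nu$ is null, Lemma 4 applies and gives $\sigma_Y=0$.

Next, define a Borel map $w(Y,y,s)$. In a fixed ordering, take the first set of at most $d$ independent columns of $Y$ whose span contains $y$. Write $y=Y\beta'$ using these columns, and put $w=(e_i-\beta')/s$. If there is no such set, put $w=0$.

Fix $P$. For almost every $Y$, each set $T$ of at most $d$ columns is independent, and its span contains $Y\beta$ only if $T\supseteq\operatorname{supp}\beta$. To see the latter, vary one column in $\operatorname{supp}\beta\setminus T$ and use $d<n$. Hence $w(Y,Y\beta,s)=Pe_i$ for almost every $Y$.

By Fubini's theorem, for almost every $Y$ this identity holds for $|\nu|$-almost every $P$. For such $Y$ and all $x$,
$$\int F(Pe_i)f_P(x,Y)\,d\nu=\int F\big(w(Y,y,s)\big)\phi_s(x-y)\,d\sigma_Y=0.$$
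The left-hand side is continuous in $(x,Y)$, which proves the claim.

Applying the claim successively, $\prod_{i\in I}F_i(Pe_i)\,\nu$ is null for all bounded Borel functions $F_i$. A null measure has total mass zero, and the lemma follows. ∎

## Appendix D. Nearly Unbiased Estimators from $d+2$ Samples

This appendix proves Lemma 3. Fix $i$ and put $w=Je_i$. Let $\mathcal A$ be the family of sets $A$ with $i\in A\subseteq B_i$ and $|A|\le d+1$. For $A\in\mathcal A$, put $w_A=\Sigma_A^{-1}e_i$, so that $\|w_A\|\le\kappa$.

The vector $\Sigma(w_A-w)$ vanishes on $A$. Thus $w_A$ is the projection of $w$ onto $\mathbb R^A$ in the inner product defined by $\Sigma$. In particular,
$$\|w_A-w\|\le\kappa\Big(\sum_{u\notin A}w_u^2\Big)^{1/2}.\tag{7}$$

Let $g$ be an auxiliary standard Gaussian vector on $B_i\setminus\{i\}$, independent of $X$. Put
$$r_A=g^\top\Sigma w_A=g^\top\Sigma(w_A-w).$$
This variable is centered Gaussian with standard deviation $\|\Sigma_{B_i}(w_A-w)\|$. Therefore
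$$\kappa^{-1}\|w_A-w\|\le\operatorname{sd}(r_A)\le\kappa\|w_A-w\|.\tag{8}$$

**Step 1: Summable weights.** We use the exponential decay of the inverse of a sparse matrix, as in [21]. Put $\lambda=1-\kappa^{-2}$. The expansion $\Sigma=\kappa^{-1}\sum_{j\ge0}(I-J/\kappa)^j$ gives
$$|\Sigma_{uv}|\le\kappa\lambda^{\operatorname{dist}(u,v)},$$
where distances are taken in the graph of $J$.

For $u\in A\setminus\{i\}$, the quantity $w_{A,u}\det\Sigma_A$ is a cofactor of $\Sigma_A$. Each term in its expansion contains a product of entries along a path from $u$ to $i$. Its absolute value is therefore at most $d!\,\kappa^d\lambda^{\operatorname{dist}(i,u)}$.

Choose an integer $q\ge1$ with $d\lambda^{2q}\le1/2$, and set
$$\Pi_A=\prod_{u\in A\setminus\{i\}}\big(w_{A,u}\det\Sigma_A\big)^{2q}.$$
This is a nonnegative polynomial in $\Sigma_A$. At most $d^j$ vertices lie at distance $j$ from $i$, so
$$\sum_{A\in\mathcal A}\Pi_A\le C,\tag{9}$$
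uniformly in $m$.

Put $Q=2qd$. For $0<\delta\le1$,
$$|w_{A,u}|>\delta/4\ \text{ for all }u\in A\setminus\{i\}\quad\Longrightarrow\quad\Pi_A\ge c\,\delta^Q.\tag{10}$$
By (9), at most $C\delta^{-Q}$ sets satisfy the condition in (10).

**Step 2: Selecting the neighborhood.** Let $\eta>0$ be sufficiently small in terms of $d$ and $\kappa$. Define $\delta_0=\eta$ and $\delta_{t+1}=\delta_t^{Q+3}$ for $0\le t\le d$. Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For $|A|=t+1$, put
$$a_A=\chi\Big(\frac{\eta\,r_A}{\delta_{t+1}}\Big)\prod_{u\in A\setminus\{i\}}\Big(1-\chi\Big(\frac{4w_{A,u}}{\delta_t}\Big)\Big),\qquad\omega_A=a_A\prod_{A'\in\mathcal A,\ A'\subsetneq A}(1-a_{A'}).$$
We claim that
$$\Big|\mathbb E_g\sum_{A\in\mathcal A}\omega_AF(\tau_i(w_A))-F(\tau_i(w))\Big|\le C\eta.\tag{11}$$

Call $A$ *active* if $a_A>0$. Call it *close* if $\|w_A-w\|\le\delta_t/8$, and *far* otherwise.

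*Far sets are rarely active.* An active set satisfies the condition in (10) with $\delta=\delta_t$, and this condition does not involve $g$. By (8), a far set is active with probability at most $C\delta_{t+1}/(\eta\delta_t)$. The number $N_{\rm far}$ of far active sets thus satisfies
$$\mathbb E_gN_{\rm far}\le C\sum_{t=0}^d\delta_t^{-Q}\,\frac{\delta_{t+1}}{\eta\,\delta_t}\le C\eta.$$

*Close active sets are nested.* If $A$ is close and active, then
$$A\setminus\{i\}=\{u\ne i:|w_u|>\delta_t/8\}.$$
These are level sets of one vector. They form a chain with at most $d+1$ members.

*One set is likely to have full weight.* Let $t\le d$ be the least nonnegative integer such that at most $t$ entries $w_u$ with $u\ne i$ have magnitude at least $\delta_{t+1}$. By minimality, $t$ of these entries have magnitude at least $\delta_t$, and all the others are smaller than $\delta_{t+1}$. Let $A^*$ consist of $i$ and these $t$ vertices. By (7),
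$$\|w_{A^*}-w\|\le\kappa\sqrt d\,\delta_{t+1}\le\delta_t/8.$$
The product in the definition of $a_{A^*}$ therefore equals $1$. By (8) and Markov's inequality, $a_{A^*}=1$ with probability at least $1-C\eta$.

Suppose that $N_{\rm far}=0$ and $a_{A^*}=1$. Then the active sets form a chain, and
$$\sum_A\omega_A=1-\prod_A(1-a_A)=1.$$
By (1), every active set has $|F(\tau_i(w_A))-F(\tau_i(w))|\le C\eta$. The complementary event has probability at most $C\eta$, and on it $\sum_A\omega_A\le d+1+N_{\rm far}$. Since $|F|\le C$, this proves (11).

**Step 3: Polynomial approximation.** Let $z_A=(\Sigma_A,(\Sigma g)_A)$, viewed as a vector in $\mathbb R^N$ with $N\le C$. The covariance of $(\Sigma g)_A$ is at most $\kappa^2I$, so
$$\mathbb E_g\|z_A\|^D\le(C\sqrt D)^D\qquad\text{for all }D\ge1.\tag{12}$$

For $A'\subseteq A$, both $w_{A'}$ and $r_{A'}=(\Sigma g)_A^\top w_{A'}$ are functions of $z_A$. By (10), we can write
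$$\omega_AF(\tau_i(w_A))=\Pi_A\,\Phi(z_A),\qquad\Phi=\frac{\omega_AF(\tau_i(w_A))}{\max(\Pi_A,\,c\,\delta_t^Q)}.$$
Here $\Phi$ is a known function, defined whenever its matrix argument has spectrum in $[\kappa^{-1},\kappa]$. It is bounded by $\eta^{-C}$. On $\|z\|\le R$ with $R\ge1$, it is $\eta^{-C}R$-Lipschitz. We approximate it in three stages.

First, take $R$ to be a large fixed power of $1/\eta$. Extend $\Phi$ from $\|z\|\le R$ to all of $\mathbb R^N$ with the same bounds, and multiply by $\chi(\|z\|/R)$. By (12), the resulting function $\Phi_1$ satisfies $\mathbb E_g|\Phi-\Phi_1|(z_A)\le\eta$. Its supremum, Lipschitz constant and support radius are at most $L=\eta^{-C}$.

Second, fix a real Schwartz function $\psi$ with integral $1$ whose Fourier transform is supported in the unit ball. Put $\zeta=L/\eta$, and convolve $\Phi_1$ with $\zeta^N\psi(\zeta\,\cdot)$. This changes $\Phi_1$ by at most $C\eta$ and produces a function
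$$\int_{\|\xi\|\le\zeta}e^{\mathrm i\xi\cdot z}\varphi(\xi)\,d\xi,\qquad\|\varphi\|_{L^1}\le C\zeta^N\|\Phi_1\|_{L^1}\le\eta^{-C}.$$

Third, replace the exponential by its Taylor polynomial of degree $D-1$ and take the real part. Call the result $P_A$. By (12), the expected error of this replacement is at most
$$\eta^{-C}\,\frac{\zeta^D\,\mathbb E_g\|z_A\|^D}{D!}\le\eta^{-C}\Big(\frac{C\zeta}{\sqrt D}\Big)^D.$$
This is at most $\eta$ for $D=\lceil C'\zeta^2\rceil$ with a large constant $C'$. Moreover, $|P_A|_1\le\eta^{-C}e^{N\zeta}$.

Thus $\mathbb E_g|P_A-\Phi|(z_A)\le C\eta$ for every $A$. Combining this with (9) and (11) gives
$$\Big|\mathbb E_g\sum_{A\in\mathcal A}\Pi_AP_A(z_A)-F(\tau_i(w))\Big|\le C\eta.\tag{13}$$
Each $\Pi_AP_A$ is a known polynomial in $z_A$, with degree at most $\eta^{-C}$ and coefficient sum at most $\exp(\eta^{-C})$.

**Step 4: Unbiased estimation.** Fix $g$ and $A$. The rows $Y_1,\dots,Y_n$ of the matrix $(X_A,Xg)$ are i.i.d. Gaussian vectors of dimension $|A|+1\le n$. Their covariance matrix $\Gamma$ has all coordinates of $z_A$ among its entries.

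Let $\Xi=\sum_{s\le|A|+1}\mu_sv_sv_s^\top$ be the spectral decomposition of a real symmetric matrix. Put
$$Z=\sum_s\sqrt{\mu_s}\;v_s^\top Y_s,$$
allowing imaginary square roots. By independence of the rows and Wick's formula,
$$\mathbb E_XZ^{2j}=(2j-1)!!\,\big(\operatorname{Tr}\Xi\Gamma\big)^j.$$
Hence every power of a linear form in $z_A$ has an unbiased polynomial estimator. Monomials reduce to such powers through
$$z_1\cdots z_j=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\sum_l\sigma_lz_l\Big)^j.$$

For these linear forms, $\|\Xi\|\le j$. As a polynomial in $X$, the variable $Z$ then satisfies $|Z|_1\le C\sqrt j\,(1+\|g\|_1)$. Minkowski's inequality gives
$$\mathbb E_g(1+\|g\|_1)^{2j}\le m^{2j}(2j-1)!!.$$
After averaging over $g$ and taking the real part, the estimator of a monomial of degree $j$ has degree at most $2j$ and coefficient sum at most $(Cm^2)^j$.

Apply this to every monomial in (13), and sum over the at most $(d+1)m^d$ sets $A$. Since $m\ge2$, the resulting polynomial $h_i$ has degree at most $\eta^{-C}$ and $|h_i|_1\le m^{\eta^{-C}}$. Taking $\eta=c\,\varepsilon$ proves the first claim.

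**Known diagonal.** The projection property gives
$$J_{ii}-w_{A,i}=(w-w_A)^\top\Sigma(w-w_A).$$
If $J_{ii}$ is known, use $r_A=|J_{ii}-w_{A,i}|^{1/2}$ instead. This quantity is within a factor $\sqrt\kappa$ of $\|w_A-w\|$. For small $\eta$, no far set is active and $a_{A^*}=1$, so (11) holds.

Since $\chi$ is constant near zero, $a_A$ remains $\eta^{-C}$-Lipschitz in $\Sigma_A$. Steps 3 and 4 then apply with $z_A=\Sigma_A$, and they use only $|A|\le d+1$ samples. ∎

## Appendix E. Concentration and Consistency

*Proof of Lemma 1.* Let $T=m^{CK^2}$ be the clipping level. Clipping changes a monomial $\mu$ by at most $|\mu(X)|\sum_l|X_l|/T$, where the sum runs over its variables. By Hölder's inequality and the Gaussian moment bounds,
$$\big|\mathbb Eh_i(\tilde X)-\mathbb Eh_i(X)\big|\le\frac{m^KK\,(\kappa(K+1))^{(K+1)/2}}T\le\varepsilon.$$

Each $h_i(\tilde X)$ is $L$-Lipschitz in the columns that it involves, with $L=Km^KT^K$. By Cauchy–Schwarz and the overlap assumption, their average is $L\sqrt{m^K/k}$-Lipschitz in the Frobenius norm of $X$.

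Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. An $L_0$-Lipschitz function of $G$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2L_0^2)}$ [22, Theorem 5.6]. Taking $L_0=L\sqrt{\kappa m^K/k}$ completes the proof. ∎

**From test functions to profiles.** Suppose that, for every 1-Lipschitz $F$ with $F(0)=0$, an estimator $\hat F$ is within $3\varepsilon$ of $\int F\,d\pi_S$ with probability at least $1-2e^{-x}$. These functions have a uniform $\varepsilon$-net $\mathcal F$ of size at most $\exp(\varepsilon^{-C})$. Let $\hat\pi$ minimize
$$\max_{F\in\mathcal F}\Big|\int F\,d\pi-\hat F\Big|$$
over probability measures $\pi$ on $\mathcal T$. If all the estimates for $F\in\mathcal F$ are accurate, then $W(\hat\pi,\pi_S)\le8\varepsilon$. Hence
$$\mathbb P\big[W(\hat\pi,\pi_S)>8\varepsilon\big]\le\min\big(1,\,2|\mathcal F|e^{-x}\big)\le2\exp\Big(-\frac{x}{\log_2(2|\mathcal F|)}\Big).\tag{14}$$

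*Proof of Theorem 3.* We use only $d+1$ samples. Consider the linear space of functions $P\mapsto\mathbb E_Ph$ on $\Omega(I,U)$, where $h$ is a polynomial in the data.

Suppose that a signed measure $\nu$ annihilates this space. The function $\int f_P\,d\nu$ has Gaussian tails and vanishing moments, so it is zero. By Lemma 2, $\nu$ annihilates every continuous function of $(Pe_i)_{i\in I}$. By the Hahn–Banach theorem, every such function is a uniform limit of functions $\mathbb E_Ph$.

Apply this with $I=B_R(i)$, $U=B_{R+1}(i)$ and $P=\Sigma_U^{-1}$. By (2), the columns of $P$ indexed by $I$ are those of $J$. We obtain a polynomial $h_i$ in $X_U$ whose expectation is within $\varepsilon$ of $F_i(J_{B_R(i)})$ for all $J\in\mathcal M$.

Since $|U|\le m^{R+1}$, there are finitely many pairs $(I,U)$ up to relabeling. For each pair, the admissible functions $F_i$ have a finite $\varepsilon/2$-net on $\Omega(I,U)$. The $h_i$ can therefore be chosen from a finite list that depends only on $d,\kappa,m,R,\varepsilon$.

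Each column of $X$ appears in at most $m^{R+1}$ of the $h_i$. Lemma 1 gives the first claim after rescaling $\varepsilon$. The second follows from the first, (1) and (14). ∎

*Proof of Theorem 4.* Lemma 3, Lemma 1 and (14) give the probability bound, after rescaling $\varepsilon$ and increasing $C$.

For the risk bound, put $x=\log k/\log m$. If $x$ exceeds a large constant, choose $\varepsilon$ so that $K=x/2$. Then $m^K=\sqrt k$, and
$$\mathcal R\le\varepsilon+Ce^{-\sqrt k}\le Cx^{-c}.\tag{15}$$

For $n\ge\log m$, we can also estimate each column of $J$ separately. Let $\hat\Sigma$ be the sample covariance, and let $\Delta$ be the largest absolute entry of $\hat\Sigma_{B_i}-\Sigma_{B_i}$. Bernstein's inequality and a union bound give $\mathbb E\Delta\le C\sqrt{\log m/n}$.

Choose $P\in\Omega(\{i\},B_i)$ so that $P^{-1}$ is closest to $\hat\Sigma_{B_i}$ in the entrywise maximum norm. Put $\hat w=Pe_i$ and $w=Je_i$. All entries of $P^{-1}-\Sigma_{B_i}$ are at most $2\Delta$ in absolute value, and
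$$\Sigma_{B_i}(\hat w-w)=(\Sigma_{B_i}-P^{-1})\hat w.$$
Therefore
$$\kappa^{-1}\|\hat w-w\|^2\le2\Delta\,\|\hat w-w\|_1\|\hat w\|_1.$$
Both vectors have at most $d+1$ nonzero entries, so $\|\hat w-w\|\le C\Delta$. By (1), the empirical measure of the estimated types achieves
$$\mathcal R\le C\sqrt{\frac{\log m}n}.\tag{16}$$

Finally, $\mathcal R\le C$ always holds, and $\Lambda\le3\max(2,\,x,\,n/\log m)$. Together with (15) and (16), this gives $\mathcal R\le C\Lambda^{-c}$. ∎
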